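# Differentially Private CDF Estimation, k Records at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the private estimation of a distribution over $[N]$ in Kolmogorov distance by a curator who may not accumulate raw data. The curator reads $n$ samples in batches of $k$, and its memory must be $(\epsilon,\delta)$-differentially private after every batch. We show that each additional record in a batch removes exactly one logarithm from the sample complexity. For fixed $k$, fixed accuracy $\alpha\le 1/4$, fixed $\epsilon\le 1$ and $\delta=1/(8n^2)$, the sample complexity is $\Theta(\log^{(k+1)}N)$, where $\log^{(j)}$ is the $j$-fold logarithm. The same holds for learning thresholds, even improperly.

The lower bound $n=\Omega(\log^{(k+1)}N/\log 2k)$ holds for all $k$, all $\epsilon\le1$ and all $\delta\le 1/(8n)$. The case of a single batch gives a new proof of the $\Omega(\log^* N)$ lower bound for central differential privacy. For learning histogram distributions in total variation distance, in contrast, the dependence on $N$ disappears at $k=2$. Our results concern sample size only, and our algorithms store $O(N)$ counters.

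## 1 Introduction

Estimating a cumulative distribution function (CDF) is among the most basic tasks in statistics. Without privacy, a constant number of samples gives constant accuracy on any ordered domain. Under differential privacy [2], the number of samples must grow with the domain size $N$, although only at a rate close to $\log^* N$ [3, 9].

Diakonikolas, Hardt and Schmidt [1] reduced the private learning of structured distributions to this task, and approached it in two ways. Their theorems use the algorithm of Bun *et al.* [3], which needs $2^{O(\log^* N)}$ samples. That algorithm compares records in pairs, then compares the results in pairs, and so on. Their implementation, the maximum error rule, works from interval counts, and its per-step guarantee depends on $\log\log N$. The contrast suggests that comparing raw records with one another is a resource. *How many raw records must a curator process together in order to reach a given sample size?*

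We consider a curator who reads $k$ records, updates its memory, erases the records and moves on to the next $k$. Privacy must hold against an adversary who sees the output and also sees the memory once, between two batches. For $k=1$ this is pan-privacy [4, 5], and for $k=n$ it is the central model. Intermediate values describe a service that purges its raw logs periodically, or one whose users each contribute $k$ samples.

**Our contributions.** We determine the dependence on $N$ for every fixed $k$. Fix the accuracy $\alpha\le1/4$ and the privacy parameter $\epsilon\le1$, and let $\delta=1/(8n^2)$. Then CDF estimation and threshold learning both have sample complexity
$$\Theta\big(\log^{(k+1)}N\big).$$
Thus single records give $\log\log N$, pairs give $\log\log\log N$, and the hierarchy never collapses. The upper bound (Theorem 1) protects entire batches. The lower bound (Theorem 2) only assumes that single records are protected, and it places no limit on memory or time.

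The lower bound is uniform in $k$. It implies
$$k\ \ge\ \log^*N-\log^*n-O(1),$$
which is tight up to the additive constant when $2^{2^{C\log^*N}}\le n\le N$ for a suitable constant $C$ (Corollary 1). In particular, the sample size used in [1] is out of reach unless batches contain $(1-o(1))\log^*N$ records. Taking $k=n$ recovers the central lower bounds for interior points [3] and improper threshold learning [6]. Those proofs assume $\delta=O(1/n^2)$ or less, and ours allows $\delta=1/(8n)$. For interior points this is optimal up to a constant, since releasing a random record is $(0,1/n)$-private.

Finally, we return to the problem of [1]. Histogram distributions can be learned agnostically in total variation distance from batches of two, with no dependence on $N$ (Theorem 3). So the hierarchy belongs to the Kolmogorov subroutine, and structure allows a learner to bypass it.

**Technical overview.** View the domain as the leaves of a binary tree. A sorted batch of $k$ leaves has $k-1$ consecutive common ancestors. Their depths form a batch of $k-1$ points in a domain of size about $\log N$. Our algorithm repeats this step until one point remains, and a binary search over depths supplies the last logarithm. The derived points are dependent, so we identify a weak form of pairwise independence that survives the recursion.

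The lower bound cannot simply limit the information in the memory, because a private counter can reveal the whole name of a heavy node. Instead, we build reference measures that depend only on a coarse description of the hard distribution, and we show that they approximately dominate the law of the memory. By Doob's maximal inequality, their total mass grows by a factor of at most 4 per batch. The key step is a square function inequality (Lemma 6). It says that, at almost all of $L\approx\log^{(k)}N$ scales, the averages available from $k$ records are nearly determined by the coarse description. A successful algorithm needs reference mass polynomial in $L$, and hence about $\log L$ batches.

**Related Work.** In the central model, the upper bound $2^{O(\log^*N)}$ of [7, 3] was improved in [8] and then to $\widetilde O(\log^*N)$ in [9]. The lower bounds are from [3, 6], and related limits for low-information learners appear in [14, 15]. Afzali *et al.* [18] recently showed that every class learnable in total variation distance is privately learnable in the central model. These works do not restrict access to raw data.

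For quantiles in the local and single-message shuffle models, Aamand *et al.* [10] give protocols with about $\log N$ users, and a matching local lower bound. Cheu and Ullman [11] prove pan-private lower bounds for high-dimensional problems by a hybrid argument. The closest earlier hierarchy is that of Feldman and Ghazi [13], who separate $(k+1)$-wise from $k$-wise statistical queries using an algebraic problem that depends on $k$. Here a single classical problem separates all levels.

Several ingredients are borrowed. Recursion on common prefixes comes from [3], and our hard distribution is a variant of their recursive construction. Passing from $k$ points to $k-1$ depths is the device of the Erdős–Hajnal stepping-up lemma [17]. Binary search over depths comes from predecessor search [22]. Counters with bounded noise follow Balcer and Cheu [12], and the use of pairs to find a scale follows Karwa and Vadhan [21]. Privacy enters our lower bound through a simple form of the max-information bound of Rogers *et al.* [16].

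## 2 Preliminaries

**Notation and basic definitions.** We write $\log$ for the base 2 logarithm. Let $\log^{(0)}N=N$ and $\log^{(j+1)}N=\max\{1,\log\log^{(j)}N\}$, and let $\log^*N$ be the least $j$ with $\log^{(j)}N=1$. The Kolmogorov distance $d_K$ is the largest difference between two CDFs, and $d_{TV}$ is the total variation distance.

Given independent samples from an unknown distribution $p$ over $[N]$, we consider three tasks. Each must be solved with probability at least $3/4$ on every instance.

- *CDF estimation with accuracy $\alpha$:* output a distribution $h$ with $d_K(h,p)\le\alpha$.
- *Interior point:* output a point between the smallest and largest points of the support of $p$, inclusive.
- *Threshold learning with error $\alpha$:* each record $x$ has label $+1$ if $x>\theta$ and $-1$ otherwise, for an unknown $\theta$. Output any function $[N]\to\{\pm1\}$ with error at most $\alpha$ under $p$.

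If $d_K(h,p)<1/2$, then the median of $h$ is an interior point.

**Differential Privacy.** A randomized map $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for all events $S$ and all inputs $D,D'$ that differ in one record.

**Definition 1** (Batch algorithm). *A $k$-batch algorithm reads $n=kT$ records in batches $X_1,\dots,X_T$ of size $k$. It starts in a random state $s_0$, computes $s_t$ as a randomized function of $(t,s_{t-1},X_t)$, and outputs a randomized function of $s_T$. It is $(\epsilon,\delta)$-private if, for every $t$, the pair consisting of $s_t$ and the output is $(\epsilon,\delta)$-differentially private.*

Throughout, $\epsilon\le1$ and $\delta\le1/2$. Our algorithms run in phases on disjoint groups of batches, according to a fixed schedule, and keep only the result of each finished phase. Such an algorithm is private if each phase is private for every value of the earlier results. Indeed, what precedes the phase containing the changed batch does not depend on that batch, and what follows is post-processing.

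**Basic tools from probability.** We use two known facts.

**Fact 1** (Doob). *A real martingale $W_0,\dots,W_m$ satisfies $\mathbb E\max_iW_i^2\le4\,\mathbb E W_m^2$.*

**Fact 2** (Noisy binary search [19]). *Consider coins with unknown head probabilities $c_0\ge\dots\ge c_D$, a target $\theta$ and an accuracy $\xi$. There is a procedure that uses $O(\xi^{-2}\log(D+2))$ flips and, if $c_0\ge\theta\ge c_D$, returns with probability at least $1/2$ an index $i$ with $c_i\ge\theta-\xi$ and $c_{i+1}\le\theta+\xi$.*

The next lemma is standard, and Appendix A gives the proof.

**Lemma 1** (Noisy counters). *Suppose that each batch is mapped, possibly at random, to an item of a finite set, and let $q$ be the law of the item. The following can be done $(\epsilon,\delta)$-privately, even with respect to replacing a whole batch.*

*(a) Using $O(\tau^{-1}(\epsilon^{-1}\log(1/\delta)+\log(1/\tau\beta)))$ batches, output at most $8/\tau$ items that, with probability $1-\beta$, include all items of mass at least $\tau$.*

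*(b) If there are $r$ items, estimate $q$ within total variation distance $\alpha$, with probability $0.99$, using $O(r/\alpha^2+r\log(1/\delta)/(\epsilon\alpha))$ batches.*

## 3 A Recursive Algorithm for Private Kolmogorov Approximation

In this section, we prove the upper bound. We start with single records and then show how each further record shrinks the domain.

**Theorem 1.** *For all $k\ge1$, $N\ge2$, $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-private $k$-batch algorithm for CDF estimation with accuracy $\alpha$ that uses*
$$n=(2/\alpha)^{2^{O(k)}}\cdot\Big(\epsilon^{-4}\log^{(k+1)}N+\epsilon^{-1}\log(1/\delta)\Big)$$
*samples. The same holds for threshold learning with error $\alpha$. Both algorithms are private with respect to replacing a whole batch.*

Identify $\{0,\dots,2^D-1\}$ with the leaves of a complete binary tree of depth $D$, and identify each node with the interval of leaves below it. The *landmarks* of a node are its first leaf, its last leaf and, if the node is internal, the last leaf of its left child. A *$\gamma$-net* for a distribution is a set that meets every interval of mass at least $\gamma$.

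**Lemma 2.** *Suppose that each batch is mapped to one leaf, with law $q$, and let $\gamma\le1/2$. There is a procedure, $(\epsilon,\delta)$-private with respect to whole batches, that outputs $\mathrm{poly}(1/\gamma)$ leaves forming a $\gamma$-net for $q$ with probability $0.98$. It uses $\mathrm{poly}(1/\gamma)\cdot(\epsilon^{-4}\log(D+2)+\epsilon^{-1}\log(1/\delta))$ batches.*

Let $X$ be a tuple of $j\ge2$ leaves. Sort it, and let $\partial X$ list the depths of the lowest common ancestors of the $j-1$ consecutive pairs. A set $Y$ *pierces* $X$ if it meets $[\min X,\max X]$, and otherwise it *misses* $X$. The following property takes the place of independence.

**Definition 2.** *Let $m\ge1$. A random tuple $X=(x_1,\dots,x_j)$ with $j\ge2$ is $(m,\beta)$-spread if there are an event $E$ of probability at least $1-\beta$ and a measure $\mu$ of total mass $m$ such that, for all $a,b$,*
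$$\mathbb E\big[\mathbf 1_E\cdot|\{(i,i'):i\ne i',\ x_i=a,\ x_{i'}=b\}|\big]\le\mu(a)\mu(b).$$

A batch of $k\ge2$ independent samples is $(k,0)$-spread, with $\mu=kp$. The property is preserved when $m$ increases. In the next two lemmas, $\eta\in(0,1)$ and $X$ is an $(m,\beta)$-spread tuple of length $j\le k$. Lemmas 2–4 are proved in Appendix A.

**Lemma 3** (Descent). *If $j\ge3$, then $\partial X$ is $(3km^2/\eta,\ \beta+\eta)$-spread.*

**Lemma 4** (Lifting). *Let $Y'$ be a set of at most $r$ depths. Suppose that $Y$ contains the landmarks of every node that has its depth in $Y'$ and contains an entry of $X$ with probability at least $\eta^2/(rm^2)$.*

*(a) If $j\ge3$, then $\Pr[Y\text{ misses }X]\le\Pr[Y'\text{ misses }\partial X]+\beta+2\eta$.*

*(b) If $j=2$ and $Y'$ is an $(\eta/m)^2$-net for the law of $\partial X$, then $\Pr[Y\text{ misses }X]\le\beta+3\eta$.*

Identify $[N]$ with the first $N$ leaves of a tree of depth $D_k=\lceil\log N\rceil$, and put $D_{j-1}=\lceil\log(D_j+1)\rceil$. For a batch $X$, let $X^{(k)}=X$ and $X^{(j-1)}=\partial X^{(j)}$. Then $X^{(j)}$ consists of $j$ leaves of a tree of depth $D_j$. Figure 1 gives the algorithm for $k\ge2$.

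> Set $\eta=(\alpha/2)^k/k^2$ and $m=(3k^2/\eta)^{2^k}$. Every step uses fresh batches.
>
> 1. By Lemma 2, compute an $(\eta/m)^2$-net $Y_1$ for the law of $X^{(1)}$, and add $0$ to it. Let $r_1$ be the a priori bound on its size.
> 2. For $j=2,\dots,k$:
>    - Remove from $Y_{j-1}$ all values above $D_j$.
>    - Map each batch to the ancestor of a random entry of $X^{(j)}$ at a random depth in $Y_{j-1}$.
>    - Run Lemma 1(a) with $\tau=\eta^2/(kr_{j-1}^2m^2)$ and failure probability $1/(100k)$.
>    - Let $Y_j$ consist of $0$ and the landmarks of the listed nodes. Set $r_j=m^3r_{j-1}^2$.
> 3. Let $Y$ consist of $N$ and the points of $Y_k$ in $[N]$. Round one record of each batch up to the nearest point of $Y$. Output the estimate of its law given by Lemma 1(b) with accuracy $\alpha/4$.

Figure 1: CDF estimation from batches of size $k$.

*Proof of Theorem 1.* Each phase is private, so the algorithm is private. With probability at least $0.96$ all phases succeed, and we assume that they do.

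Under the map $m\mapsto3km^2/\eta$ of Lemma 3, the quantity $3km/\eta$ is squared. It starts at $3k^2/\eta$. So $X^{(j)}$ is $(m,(k-j)\eta)$-spread for all $j\ge2$, with $m$ as in Figure 1.

In Step 2, each node required by Lemma 4 is selected with probability at least $\tau$, and is therefore listed. Also $|Y_j|\le24/\tau+1\le r_j$. Applying Lemma 4 for $j=2,\dots,k$ gives
$$\Pr[Y_k\text{ misses }X]\le k^2\eta=(\alpha/2)^k.$$
An interval $J$ contains the whole batch with probability $p(J)^k$. Hence every interval of $[N]$ disjoint from $Y$ has mass at most $\alpha/2$. For $k=1$, Lemma 2 with $\gamma=\alpha/2$ gives this conclusion directly. Rounding therefore changes the CDF by at most $\alpha/2$, and the output has accuracy $\alpha$.

For threshold learning, keep the label in Step 3. This estimates the error of every threshold in $Y\cup\{0\}$ within $\alpha/4$. One of these has error at most $\alpha/2$, so the one with the least estimated error has error at most $\alpha$.

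Finally, $r_k\le m^{O(2^k)}=(2/\alpha)^{2^{O(k)}}$, and induction gives $D_1\le\log^{(k)}N+3$. The sample bound follows from Lemmas 1 and 2. $\square$

## 4 A Matching Lower Bound

In this section, we show that no algorithm gains more than one logarithm per record.

**Theorem 2.** *Let $\epsilon\le1$ and $\delta\le1/(8n)$. Suppose that an $(\epsilon,\delta)$-private $k$-batch algorithm uses $n$ samples to find an interior point in $[N]$, or to learn thresholds over $[N]$ with error $1/4$. Then*
$$n\ \ge\ \frac{\log^{(k+1)}N}{21\log(45k)}.$$
*In particular, this holds for CDF estimation with any accuracy $\alpha<1/2$.*

The proof only uses that $s_t$ is differentially private in the records of batch $t$. It therefore also covers institutions that hold $k$ records each and publish one private message each, in sequence: take the transcript as the state.

**The hard distributions.** Let $L=\lfloor\log^{(k)}N\rfloor-2$. The theorem is trivial if $L<1$, so assume $L\ge1$. In this section, put
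$$D_1=L,\qquad D_{j+1}=2^{D_j+1},\qquad\Omega_j=\{0,1\}^{D_j}.$$
Since $D_{j+1}+2\le2^{D_j+2}$, we have $|\Omega_k|\le N$. We embed $\Omega_k$ as an initial segment of $[N]$ in lexicographic order.

Number the binary strings of length at most $D_j$ by $1,\dots,D_{j+1}-1$ in preorder, and write $\#v$ for the number of $v$. The numbers of the extensions of $v$, including $v$, form an interval $W(v)$ that starts at $\#v$.

To *copy $\lambda$ bits of* a string is to keep its first $\lambda$ bits and replace the others by fresh uniform bits. An instance is a pair $(z,\ell)$, where
$$z=(z_1,\dots,z_k)\in\Omega:=\Omega_1\times\dots\times\Omega_k,\qquad 0\le\ell<L.$$
It defines a random chain $x_1,\dots,x_k$, in which $x_1$ copies $\ell$ bits of $z_1$ and $x_{j+1}$ copies $\#x_j$ bits of $z_{j+1}$. Let $p_j$ be the law of $x_j$. The records are drawn from $p_k$.

For threshold learning with $k\ge2$, the threshold is $z_k$. For $k=1$, it splits the support of $p_1$ into two halves. We choose $(z,\ell)$ uniformly at random.

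**Coarse descriptions.** Let $u_1(\ell)$ be the prefix of $z_1$ of length $\ell$, and let $u_{j+1}(\ell)$ be the prefix of $z_{j+1}$ of length $\#u_j(\ell)$. Define
$$C_\ell(z)=\{y\in\Omega:\ y_j\text{ extends }u_j(\ell)\text{ for all }j\}.$$
Induction on $j$ gives three properties:

- If $y\in C_\ell(z)$, then $C_\ell(y)=C_\ell(z)$.
- The string $u_j(\ell+1)$ is a proper extension of $u_j(\ell)$.
- The distribution $p_j$ is supported on extensions of $u_j(\ell)$.

Thus the cells $C_\ell$ form successively finer partitions of $\Omega$ and define a filtration $\mathcal F_\ell$. The product measure
$$\pi=p_1\otimes\dots\otimes p_k$$
is supported on $C_\ell(z)$. Given $\mathcal F_i$, the bits of $z_j$ after $u_j(i)$ are uniform, and $u_j(\ell)$ contains at least $\ell-i$ of them. Hence, for every fixed string $w$ and all $i\le\ell$,
$$\Pr[u_j(\ell)\text{ is a prefix of }w\mid\mathcal F_i]\le2^{i-\ell}.\tag{1}$$

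Our first lemma says that a batch of $k$ records can be simulated from one sample of each $p_j$, at the price of a bounded density factor. This is where the batch size is matched to the depth of the construction. The proof is in Appendix B.

**Lemma 5.** *There is a randomized map $G$ from $\Omega$ to batches with the following property. For every instance, the law of a batch is pointwise at most $\kappa=2^kk!$ times the law of $G(y)$ for $y\sim\pi$.*

Let $R$ be a function from $\Omega$ to a Hilbert space. Write $\|R\|^2=\mathbb E_z|R(z)|^2$, and define
$$\Pi_\ell R(z)=\mathbb E_{y\sim\pi}R(y),\qquad A_\ell R=\mathbb E[R\mid\mathcal F_\ell].$$
For $k\ge2$, the measure $\pi$ can be nearly singular to the uniform measure on $C_\ell(z)$. Nevertheless, a fixed function can tell them apart at only a few scales.

**Lemma 6** (Square function inequality). *For every Hilbert space valued $R$,*
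$$\Big(\sum_{\ell=0}^{L-1}\|\Pi_\ell R-A_\ell R\|^2\Big)^{1/2}\le4(k-1)\|R\|.$$

*Proof.* We use induction on $k$. For $k=1$ we have $\Pi_\ell=A_\ell$.

Let $k\ge2$, and let $R$ take values in $H$. Regard $R$ as a function of $(z_1,\dots,z_{k-1})$ with values in $H'=L^2(\Omega_k;H)$. Let $\Pi'_\ell$ and $A'_\ell$ be the operators for the first $k-1$ coordinates. On $H'$, let $P_\lambda$ be conditional expectation given the first $\lambda$ bits. The operators $\Delta_\lambda=P_\lambda-P_{\lambda-1}$ are mutually orthogonal projections.

Put $u=u_{k-1}(\ell)$ and $S=\mathbb E_{x\sim p_{k-1}}P_{\#x}$. Both depend only on $\ell$ and the first $k-1$ coordinates. Since $\pi$ is a product measure, $\Pi_\ell R=S\,\Pi'_\ell R$. Also $A_\ell R=P_{\#u}A'_\ell R$. Therefore
$$\Pi_\ell R-A_\ell R=S(\Pi'_\ell R-A'_\ell R)+(S-P_{\#u})A'_\ell R.$$
As $S$ is a contraction, the first term contributes at most $4(k-2)\|R\|$ by induction.

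For the second term, we have
$$S-P_{\#u}=\sum_{\lambda>\#u}\Pr_{x\sim p_{k-1}}[\#x\ge\lambda]\,\Delta_\lambda.$$
The coefficients lie in $[0,1]$ and vanish outside $W(u)$. Write $A'_\ell R=\sum_{i\le\ell}d_i$ as a sum of martingale differences, with $d_0=A'_0R$. Then $\sum_i\|d_i\|^2\le\|R\|^2$. We have $\lambda\in W(u)$ exactly when $u$ is a prefix of the string numbered $\lambda$. Since $d_i$ is $\mathcal F_i$-measurable, (1) gives
$$\|(S-P_{\#u})d_i\|^2\le\mathbb E\sum_\lambda\mathbf 1[\lambda\in W(u)]\,|\Delta_\lambda d_i|^2\le2^{i-\ell}\|d_i\|^2.$$
So the second term has norm at most $\sum_{i\le\ell}2^{(i-\ell)/2}\|d_i\|$. By Young's convolution inequality, this sequence has Euclidean norm at most $(1-2^{-1/2})^{-1}\|R\|\le4\|R\|$. $\square$

We also need that a fixed output is correct at only a few scales. For interior points this follows from (1). Appendix B treats both tasks.

**Lemma 7.** *For both tasks in Theorem 2, every fixed output $o$ and every $i$ satisfy*
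$$\sum_{\ell=i}^{L-1}\Pr[o\text{ is correct for }(z,\ell)\mid\mathcal F_i]\le36.$$

*Proof of Theorem 2.* Append the output to $s_T$. Let $\nu_t$ be the law of $s_t$ on uniformly random records. There are finitely many inputs, so the law of $s_t$ on each input has a density with respect to $\nu_t$. All densities and integrals at time $t$ refer to $\nu_t$. Step $t$ on a batch $X$ acts on densities by a linear operator $K_X$ that preserves order and integrals.

*Step 1: reference measures.* Set $M_{0,\ell}(z)=1$. Define, pointwise in the state,
$$R_t(y)=\Big(\mathbb E_{X\sim G(y)}K_XM_{t-1,L-1}(y)\Big)^{1/2},\qquad M_{t,\ell}(z)=\max_{i\le\ell}\big(A_iR_t(z)\big)^2.$$
Thus $R_t$ takes values in $L^2(\nu_t)$. The function $M_{t,\ell}$ is $\mathcal F_\ell$-measurable and nondecreasing in $\ell$. Applying Fact 1 at each state and integrating, we obtain by induction
$$\|R_t\|^2\le4^{t-1},\qquad\mathbb E_z\int M_{t,L-1}(z)\le4^t.\tag{2}$$

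*Step 2: one batch.* Fix $(z,\ell)$. Let $Q_t$ be the density of $s_t$, and write $M_t=M_{t,\ell}(z)$. With $X$ distributed as a batch, put
$$f_X=K_XQ_{t-1},\qquad b_X=K_XM_{t-1},\qquad g=\mathbb E_X\sqrt{b_X},\qquad\Gamma_t=|\Pi_\ell R_t(z)-A_\ell R_t(z)|,$$
where the absolute value is pointwise in the state. Every $y$ in the support of $\pi$ lies in $C_\ell(z)$, so
$$M_{t-1}=M_{t-1,\ell}(y)\le M_{t-1,L-1}(y).$$
Lemma 5 and Jensen's inequality now give
$$g\le\kappa\,\Pi_\ell R_t(z)\le\kappa\big(\sqrt{M_t}+\Gamma_t\big).\tag{3}$$

Next we use privacy. Let $f_j$ be the density of $s_t$ given the first $j$ records of the actual batch $X=X_t$. Then $f_0=Q_t$ and $f_k=f_X$. The records are independent, so averaging the privacy inequality gives $\int_Sf_j\le e\int_Sf_{j-1}+\delta$ for all sets $S$. For $S=\{f_j>2ef_{j-1}\}$ this yields $\int_Sf_j\le2\delta$. By a union bound over $j$, the event
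$$\mathcal G_t=\{f_X(s_t)\le(2e)^kQ_t(s_t)\}$$
has probability at least $1-2k\delta$.

Along the run of the algorithm, define
$$\rho_t=\sqrt{\frac{M_t(s_t)}{Q_t(s_t)}},\qquad\gamma_t=\frac{\Gamma_t(s_t)}{\sqrt{Q_t(s_t)}},$$
$$Z_1=\frac{Q_t(s_t)}{f_X(s_t)},\qquad Z_2=\rho_{t-1}^2\frac{f_X(s_t)}{b_X(s_t)},\qquad Z_3=\frac{\sqrt{b_X(s_t)}}{g(s_t)}.$$
Almost surely $Q_t(s_t)$ and $f_X(s_t)$ are positive. If $b_X(s_t)=0$, we set $Z_2=Z_3=0$. Otherwise $g(s_t)>0$.

Since $X$ is independent of $s_{t-1}$, every function $\phi\ge0$ satisfies
$$\mathbb E[\rho_{t-1}^2\phi(s_t)\mid X]\le\int b_X\phi.$$
Taking $\phi=\mathbf 1[b_X=0]$ shows that $\rho_{t-1}=0$ almost surely when $b_X(s_t)=0$. Taking $\phi=f_X/b_X$ on $\{b_X>0\}$ shows that $\mathbb EZ_2\le1$. Also $\mathbb EZ_1\le\int Q_t=1$, and
$$\mathbb E[Z_3\mathbf 1_{\mathcal G_t}]\le(2e)^k\int_{g>0}Q_t\,\frac{\mathbb E_X\sqrt{b_X}}{g}\le(2e)^k.$$

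The definitions give the identity $\rho_{t-1}=\sqrt{Z_1Z_2}\,Z_3\,g(s_t)/\sqrt{Q_t(s_t)}$. So by (3), on $\mathcal G_t$,
$$\rho_{t-1}\le U_t(\rho_t+\gamma_t),\qquad U_t:=\kappa\sqrt{(1+Z_1)(1+Z_2)}\,(1+Z_3\mathbf 1_{\mathcal G_t})\ge1.\tag{4}$$
Jensen's inequality, applied to each factor, gives
$$\mathbb E\ln U_t\le\ln\big(4\kappa(2e)^k\big)\le k\ln(45k).\tag{5}$$

*Step 3: all batches.* Let
$$V=\rho_T\,\mathbf 1[\text{the output is correct}]+\sum_{t=1}^T\gamma_t.$$
We have $\rho_0=1$. So if the output is correct and all $\mathcal G_t$ hold, iterating (4) gives
$$1\le V\prod_tU_t.\tag{6}$$

From now on, expectations include the choice of $(z,\ell)$. By Lemma 6 and (2),
$$\mathbb E\gamma_t^2\le\mathbb E\int\Gamma_t^2\le16k^24^{t-1}/L.$$
Write $M_{T,\ell}=\sum_{i\le\ell}I_i$, where the increments $I_i$ are nonnegative and $\mathcal F_i$-measurable. Applying Lemma 7 to each increment, at each state, gives
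$$\mathbb E\big[\rho_T^2\mathbf 1[\text{correct}]\big]\le\frac1L\sum_\ell\mathbb E_z\int_{\text{correct for }(z,\ell)}M_{T,\ell}(z)\le\frac{36}L\sum_i\mathbb E_z\int I_i\le\frac{36\cdot4^T}L.$$
Hence $\mathbb EV\le(6+4k)2^T/\sqrt L\le10k2^T/\sqrt L$.

The conditions for (6) hold with probability at least $3/4-2n\delta\ge1/2$. By Markov's inequality and (5), each of the bounds
$$V\le80k2^T/\sqrt L,\qquad\prod_tU_t\le(45k)^{8n}$$
fails with probability at most $1/8$. So some outcome satisfies (6) and both bounds, and
$$\sqrt L\le80k2^T(45k)^{8n}\le(45k)^{10n}.$$
Thus $\log^{(k)}N\le L+3\le(45k)^{21n}$, and the theorem follows. $\square$

Combining the two theorems, we obtain the hierarchy.

**Corollary 1.** *Fix $\alpha\le1/4$ and $\epsilon\le1$. Consider CDF estimation or threshold learning with at most $n$ samples and $\delta=1/(8n^2)$.*

*(a) For every fixed $k$, the least feasible $n$ is $\Theta(\log^{(k+1)}N)$.*

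*(b) Every feasible batch size is at least $\log^*N-\log^*n-O(1)$. There is a constant $C=C(\alpha,\epsilon)$ such that batch size $\log^*N-\log^*n+1$ is feasible whenever $2^{2^{C\log^*N}}\le n\le N$.*

*Proof.* Part (a) is immediate. For (b), Theorem 2 and $k\le n$ give $\log^{(k+1)}N\le21n\log(45n)$, which is the lower bound. For $k=\log^*N-\log^*n+1$ we have $\log^{(k+1)}N\le\log n$. Theorem 1 then uses $2^{2^{O(k)}}\log n\le n$ samples. $\square$

## 5 Structured Distributions

A *$t$-histogram* is a distribution over $[N]$ that is constant on each of at most $t$ intervals partitioning $[N]$. Let $\mathrm{opt}_t(p)$ be the total variation distance from $p$ to the nearest one. An agnostic learner outputs $h$ with $d_{TV}(h,p)\le O(\mathrm{opt}_t(p))+\alpha$, with probability $3/4$. For this problem the hierarchy has only two levels.

**Theorem 3.** *(a) Fix $t\ge3$, $\alpha<1/2$ and $\epsilon\le1$, and let $\delta=1/(8n^2)$. Private agnostic learning of $t$-histograms with $k=1$ has sample complexity $\Theta(\log\log N)$.*

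*(b) For $k\ge2$, there is an $(\epsilon,\delta)$-private $k$-batch learner with error $6\,\mathrm{opt}_t(p)+\alpha$ that uses $\mathrm{poly}(t/\alpha)\cdot\epsilon^{-1}\log(1/\delta)$ batches.*

*Proof.* (a) For $k=1$, the hard distributions of Section 4 are uniform on an interval, so they are 3-histograms. Since $d_K\le d_{TV}$, the lower bound follows. For the upper bound, apply Theorem 1 with accuracy $\alpha/O(t)$, followed by the post-processing in [1, Section 3].

(b) Let $g$ be a nearest $t$-histogram, and write $\mathrm{opt}=d_{TV}(p,g)$. Split each piece of $g$ into maximal tree nodes. There are at most two of each length. Discard the nodes shorter than $\alpha/4$ times their piece. This loses $g$-mass at most $\alpha$ and leaves at most $4t/\alpha$ nodes. Also discard the nodes of $g$-mass below $\alpha^2/(4t)$, which loses at most another $\alpha$.

Call a remaining node $v$ *good* if each of its children, or $v$ itself if it is a leaf, has $p$-mass at least $g(v)/4$. Any other remaining node $v$ contains a set on which $g$ exceeds $p$ by at least $g(v)/4$. So these other nodes have total $g$-mass at most $4\,\mathrm{opt}$.

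A good node is the lowest common ancestor of two samples with probability at least $(\alpha^2/16t)^2$. By Lemma 1(a), with probability $0.99$ we find a list of $\mathrm{poly}(t/\alpha)$ nodes that includes all good ones. Cut $[N]$ at both ends of every listed node.

The restriction $g'$ of $g$ to the good nodes is constant on each resulting cell, and $\|p-g'\|_1\le6\,\mathrm{opt}+2\alpha$. Averaging over cells is an $\ell_1$ contraction that fixes $g'$. So the cell-wise average $\bar p$ of $p$ satisfies $d_{TV}(p,\bar p)\le6\,\mathrm{opt}+2\alpha$. Learn $\bar p$ within $\alpha$ by Lemma 1(b), and rescale $\alpha$. $\square$

**Limitations and future work.** Our bounds match in their dependence on $N$. They do not match in $\alpha$, in $\epsilon$, or in the factor depending on $k$, which is doubly exponential in Theorem 1.

Our algorithms keep a noisy counter for every node. They therefore lack the logarithmic running time in $N$ achieved in [1].

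The lower bound uses that all records of a batch are erased together. It does not cover a sliding buffer, in which some raw records remain while others are replaced. The trade-off in that model is open.

## References

[1] I. Diakonikolas, M. Hardt, L. Schmidt. Differentially private learning of structured discrete distributions. NIPS 2015.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[3] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[4] C. Dwork, M. Naor, T. Pitassi, G. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS 2010.

[5] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT 2020.

[6] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[7] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.

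[8] H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. COLT 2020.

[9] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[10] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.

[11] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

[12] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.

[13] V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. ITCS 2017.

[14] R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. Learners that use little information. ALT 2018.

[15] R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS 2020.

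[16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

[17] R. Graham, B. Rothschild, J. Spencer. *Ramsey Theory*, 2nd edition. Wiley, 1990.

[18] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

[19] R. Karp, R. Kleinberg. Noisy binary search and its applications. SODA 2007.

[20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[21] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.

[22] D. Willard. Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. Information Processing Letters, 1983.

## A Omitted Proofs from Sections 2 and 3

### A.1 Proof of Lemma 1

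Truncated Laplace noise [20] makes a count of sensitivity 1 satisfy $(\epsilon/2,\delta/2)$-differential privacy. Its magnitude is always at most $\Delta=O(\epsilon^{-1}\log(1/\delta))$.

Keep one counter per item, initialized with such noise. Each batch increments the counter of its item. At the end, add a second independent noise to every counter.

The view of an intruder is a function of two vectors. One is the first noise plus the counts before the intrusion, and the other is the second noise plus the later counts. Replacing a batch changes only one vector, by at most 1 in each of two coordinates. This proves privacy.

For (a), use $b\ge16\Delta/\tau$ batches and list the items with noisy count at least $b\tau/4$. Each listed item has true count at least $b\tau/8$, so at most $8/\tau$ items are listed. Every item with true count at least $b\tau/2$ is listed. By the Chernoff bound, all items of mass at least $\tau$ reach this count, except with probability $\tau^{-1}e^{-b\tau/8}\le\beta$.

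For (b), the empirical distribution has expected $\ell_1$ error at most $\sqrt{r/b}$, and the noise adds at most $2r\Delta/b$. Output the distribution nearest in $\ell_1$ to the normalized noisy counts, and apply Markov's inequality. $\square$

### A.2 Proof of Lemma 2

Let $c(h)$ be the probability that two samples from $q$ have the same ancestor at depth $h$. This is nonincreasing in $h$.

We can flip a coin for depth $h$ as follows. Give the nodes at that depth fresh independent random signs. For each of two new samples, report the sign of its ancestor by $\epsilon$-randomized response. The two reports agree with probability $(1+a^2c(h))/2$, where $a=\tanh(\epsilon/2)$.

Let $\xi=\gamma^2/8$. For each multiple $\theta$ of $\xi$ in $[0,1]$, run Fact 2 on these coins $O(\log(1/\xi))$ times, with target $(1+a^2\theta)/2$ and accuracy $a^2\xi/2$. Let $H$ contain $0$, $D$, and both $i$ and $i+1$ for every returned index $i$. With probability $0.99$, the following holds:

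$(*)$ If $h<h'$ are consecutive in $H$ and $h'\ge h+2$, then $c(h)-c(h')<4\xi$.

Indeed, otherwise some $\theta$ satisfies $c(h')+\xi<\theta<c(h)-\xi$. A successful search for this $\theta$ returns $i$ with $h\le i<i+1\le h'$, which puts an element of $H$ strictly between $h$ and $h'$.

Now map each new sample to its ancestor at a random depth in $H$. By Lemma 1(a), with probability $0.99$ we list every node of mass at least $\gamma/2$ whose depth is in $H$. Output the landmarks of the listed nodes. Privacy and the bounds on size and cost are immediate.

Suppose that an interval $J$ with $q(J)\ge\gamma$ contains no output point. Then every listed node that meets $J$ contains $J$. Let $h$ be the largest depth in $H$ at which one node contains $J$. We have $h<D$, since otherwise $J$ would be a listed leaf.

Let $h'$ be the next depth in $H$. Every node at depth $h'$ that meets $J$ is unlisted, and so has mass below $\gamma/2$. At least three such nodes meet $J$, so $h'\ge h+2$. Two samples fall in $J$, in different nodes at depth $h'$, with probability at least $\gamma\cdot\gamma/2$. Hence $c(h)-c(h')\ge4\xi$, contradicting $(*)$. $\square$

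### A.3 Proof of Lemma 3

We first set up notation that applies to every $j\ge2$. Let $E$ and $\mu$ be as in Definition 2. Call a node *heavy* if its $\mu$-mass is at least $\eta/m$, and *light* otherwise. The root is heavy, and a family of disjoint heavy nodes has at most $m^2/\eta$ members.

For a leaf $x$, let $e(x)$ be the depth of the deepest heavy node containing $x$. Let $\mu_e$ be the image of $\mu$ under $e$.

Let $E'$ be the event that $E$ holds and no light node contains two entries of $X$. The maximal light nodes $v$ are disjoint, so
$$\Pr[E\setminus E']\le\sum_v\mu(v)^2\le\eta.$$
On $E'$, all the common ancestors that define $\partial X$ are heavy.

Call a node *special* if it is a heavy leaf or has two heavy children. There are at most $2m^2/\eta$ special nodes. Let $Z$ be the set of their depths. Call an entry of $\partial X$ *ordinary* if its common ancestor is not special.

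On $E'$, the ancestor $w$ of an ordinary entry is internal and has a light child. That child contains an entry $x$ of $X$ whose deepest heavy ancestor is $w$. So the ordinary entry equals $e(x)$. An internal node is the lowest common ancestor of at most one consecutive pair. Hence distinct ordinary entries correspond to distinct entries of $X$.

It follows that, on $E'$, the expected number of ordered pairs of ordinary entries with values $(a,b)$ is at most $\mu_e(a)\mu_e(b)$. Summing Definition 2 over the second point shows that the expected number of ordinary entries with value $a$ is at most $m\mu_e(a)$. There are at most $k$ other entries, and their values lie in $Z$. Therefore Definition 2 holds for $\partial X$ with the event $E'$ and the measure
$$\mu'=m\mu_e+k\mathbf 1_Z.$$
Its mass is at most $m^2+2km^2/\eta\le3km^2/\eta$. $\square$

### A.4 Proof of Lemma 4

We keep the notation of Section A.3. At most $rm^2/\eta$ heavy nodes have their depth in $Y'$. So, except with probability $\eta$, every such node that contains an entry of $X$ has its landmarks in $Y$. Assume this event and $E'$. Together they fail with probability at most $\beta+2\eta$.

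Let $d=\min\partial X$, which is the depth of the lowest common ancestor of all of $X$. Let $e^*=\max_ie(x_i)$. We claim that $Y$ pierces $X$ if $Y'$ contains a depth $h\in[d,e^*]$.

Take an entry that attains $e^*$, and let $v$ be its ancestor at depth $h$. Then $v$ is heavy, so its landmarks are in $Y$. If $h=d$, then either $v$ is a leaf equal to all entries, or the last leaf of its left child pierces $X$. If $h>d$, then $v$ contains some entries but not all, so its first or last leaf pierces $X$. This proves the claim.

On $E'$, every entry of $\partial X$ is at most $e^*$. So $Y'$ meets $[d,e^*]$ whenever it pierces $\partial X$, which gives (a).

For (b), suppose that $Y'$ is disjoint from $[d,e^*]$. Then $d$, $e(x_1)$ and $e(x_2)$ all lie in one maximal interval $J$ of depths disjoint from $Y'$. For a given $J$, this occurs together with $E'$ with probability at most
$$\min\{(\eta/m)^2,\ \mu_e(J)^2\}\le(\eta/m)\,\mu_e(J).$$
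The sum over $J$ is at most $\eta$. $\square$

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 5

Given $y$, construct $k$ chains. Chain $r$ starts at level $r$ with $\tilde x_{r,r}=y_r$. For $j>r$, the string $\tilde x_{r,j}$ copies $\#\tilde x_{r,j-1}$ bits of $y_j$. Let $G_0(y)=(\tilde x_{1,k},\dots,\tilde x_{k,k})$.

A real batch consists of the last elements of $k$ independent chains $(x_{r,1},\dots,x_{r,k})$. Set $y_j=x_{j,j}$. Then $y\sim\pi$, and $y$ is independent of the fresh bits used for $x_{r,j}$ with $r<j$. Use those same bits to run $G_0(y)$.

Consider the event that
$$\#x_{r,j-1}\le\#x_{j,j-1}\qquad\text{for all }r<j.$$
On this event, $y_j$ agrees with $z_j$ on all the bits that $x_{r,j}$ copies. By induction on $j$, we get $\tilde x_{r,j}=x_{r,j}$ for all $r\le j$. So the batch equals $G_0(y)$.

Some reordering of the chains always satisfies this event. Put last a chain that maximizes $\#x_{r,k-1}$. Put before it a remaining chain that maximizes $\#x_{r,k-2}$, and continue in this way.

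By a union bound over the $k!$ orders, the law of a batch is at most $k!$ times the law of a uniformly permuted $G_0(y)$. Let $G$ be this permuted map. For labeled records, $G$ also attaches uniform labels, which costs a further factor $2^k$. $\square$

### B.2 Proof of Lemma 7

An interior point must extend $u_k(\ell)$. So for this task the sum is at most 2, by (1).

For thresholds, fix a hypothesis $h$, and let $a_\ell$ be its correlation with the label under $p_k$. Error at most $1/4$ means $a_\ell\ge1/2$. Let $h_\lambda$ be the average of $h$ over the strings that share the first $\lambda$ bits of $z_k$, and let $d_\lambda=h_\lambda-h_{\lambda-1}$. This is a martingale bounded by 1. So, given any prefix of $z_k$, the later increments have total expected square at most 1.

If $k=1$, then $|a_\ell|=|d_{\ell+1}|$, and Markov's inequality bounds the sum by 4.

Let $k\ge2$, and put $\omega=2^{\ell-L}$. Every atom of $p_1$ has mass $\omega$. If the atoms of $p_{j-1}$ have mass at most $\omega$, then those of $p_j$ have mass at most $\omega\sum_{\lambda<D_j}2^{\lambda-D_j}\le\omega$. So this bound holds for all $j$.

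Condition on $\mathcal F_\ell$ and on $z_1,\dots,z_{k-1}$. The bits of $z_k$ after $u_k(\ell)$ are still uniform. Let $w_\lambda$ be the probability that a sample first differs from $z_k$ at position $\lambda$. Then
$$w_\lambda=\sum_{b<\lambda}\Pr_{x\sim p_{k-1}}[\#x=b]\,2^{b-\lambda}\le\omega.$$
These weights do not depend on $z_k$, vanish for $\lambda\le|u_k(\ell)|$, and sum to at most 1. Hence $\sum_\lambda w_\lambda^2\le\omega$.

Let $\sigma_\lambda$ be $+1$ if bit $\lambda$ of $z_k$ is 0, and $-1$ otherwise. Given a first difference at $\lambda$, the label is $\sigma_\lambda$ and the mean of $h$ is $h_{\lambda-1}-d_\lambda$. Therefore
$$a_\ell=\sum_\lambda w_\lambda\sigma_\lambda h_{\lambda-1}-\sum_\lambda w_\lambda\sigma_\lambda d_\lambda-p_k(z_k)h(z_k).$$
Each of the three terms has conditional $L^2$ norm at most $\sqrt\omega$. For the first, the summands are orthogonal. For the second, use the Cauchy–Schwarz inequality. The third is at most $\omega$ in absolute value.

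Thus $\Pr[a_\ell\ge1/2\mid\mathcal F_i]\le36\cdot2^{\ell-L}$ for $i\le\ell$. The sum over $\ell<L$ is at most 36. $\square$
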